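# Characterising Perfect Recall in a First-Order Logic for Multi-Agent Systems: Relative Completeness and Incompleteness Results

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which axioms capture perfect recall and no learning in quantified interpreted systems, once all reasoning that is sound for arbitrary systems is granted. The language has knowledge, common knowledge and future-time operators, and no equality. For six of the eight standard classes with no learning, the propositional interaction axioms suffice for the whole language. For perfect recall alone, with or without synchronicity, the answer depends on the number of free variables allowed under epistemic operators. With none, one propositional axiom suffices. With one, an explicit recursive set of axioms suffices, but no finite set of axioms from that fragment does. With two, no recursively enumerable set of sound axioms suffices, nor any $\Sigma^1_1$ set, even in the presence of $\omega$-rules.

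## 1. Introduction

Temporal-epistemic logic lets us describe an agent's memory by axioms. In a synchronous system, for instance, every propositional law of knowledge and time that holds under perfect recall follows from the scheme $K_i\bigcirc p\to\bigcirc K_ip$. Specifications of multi-agent systems often quantify over messages, requests or resources, so it matters whether such descriptions survive quantification.

Consider an agent who inspects a list of flagged items at two consecutive steps. The sentence $\chi=\forall x(K_iP(x)\to\bigcirc K_iP(x))$ says that nothing drops off her list. She need not know in advance whether $\chi$ holds. If she is synchronous and has perfect recall, however, she can compare the two lists afterwards. Hence
$$\chi\wedge K_i(\chi\to\bigcirc p)\to\bigcirc K_ip \tag{1}$$
is valid. We shall see that (1) does not follow from the propositional scheme. What else must be added?

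First-order temporal logic is not recursively enumerable even without knowledge, so the question needs care. We separate memory from time by granting all reasoning that is sound in arbitrary systems, including infinitary reasoning. We then ask which axioms are still needed.

### 1.1 State of the Art

Van der Meyden (1994) and Halpern, van der Meyden and Vardi (2004) axiomatised the propositional logics of perfect recall and no learning. First-order temporal logic is not recursively axiomatisable (Szałas & Holenderski, 1988), even with two variables and unary predicates (Hodkinson, Wolter, & Zakharyaschev, 2000). Its monodic fragment is axiomatisable (Wolter & Zakharyaschev, 2002).

The closest work is by Belardinelli and Lomuscio (2012), whose languages and semantics we use. They state that the propositional interaction axioms give complete calculi for the monodic fragment. We show that their two statements about perfect recall alone do not hold (Corollary 1).

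It is known that a complete propositional modal logic can become incomplete when quantifiers and the Barcan formula are added (Cresswell, 1995; Gasquet, 1995). Formula (1) is an example of this phenomenon. Those results concern particular calculi, while high complexity of validity excludes only effective proof systems. Neither excludes a recursive set of axioms that is complete with an $\omega$-rule. To our knowledge, the existence of such a set for perfect recall has not been investigated.

### 1.2 The Present Contribution

We call a set of sound axioms a *basis* for a class of systems if it yields the validities of that class, given all reasoning sound in arbitrary systems. The *width* of a formula is the greatest number of free variables in any of its epistemic subformulas. Table 1 summarises our results.

| Classes | Width 0 | Width at most 1 | Width at most 2, or unrestricted |
|---|---|---|---|
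| The six with no learning in Table 2 | finite basis | finite basis | finite basis |
| The four that assume perfect recall and allow learning | finite basis | recursive basis, but no finite basis of width at most 1 | no $\Sigma^1_1$ basis |

Table 1: Bases for classes of quantified interpreted systems.

The main result is the bottom right entry. It is optimal in two respects: the width cannot be lowered, and the set of all validities is a $\Pi^1_1$ basis. We also give a complete finitary calculus for synchronous perfect recall, at every width, in the language without until and common knowledge. Our other positive results are relative ones, in the spirit of Cook (1978). They do not assert that the validities are recursively enumerable.

#### 1.2.1 Structure of the Paper

Section 2 fixes the logics and defines bases. Section 3 presents the axioms and states the theorems. The positive results are proved in Section 4 and the negative ones in Section 5. Section 6 concludes.

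## 2. First-Order Temporal-Epistemic Logics

Sections 2.1 and 2.2 recall the framework of Belardinelli and Lomuscio (2012). We fix agents $1,\dots,m$, with $m\ge1$.

### 2.1 First-Order Temporal-Epistemic Languages

Terms are variables and constants, and there are countably many predicate letters of each arity. There is no equality. The language $\mathcal{LC}_m$ is given by
$$\phi::=P(\vec t\,)\mid\neg\phi\mid\phi\to\phi\mid\forall x\phi\mid\bigcirc\phi\mid\phi\,\mathcal U\phi\mid K_i\phi\mid C\phi .$$
We use the usual abbreviations, including $F$, $G$, $\bar K_i=\neg K_i\neg$ and $E\phi=\bigwedge_iK_i\phi$.

Formulas $K_i\psi$ and $C\psi$ are *epistemic*. A formula has *width at most $k$* if each of its epistemic subformulas has at most $k$ free variables. It is *monodic* if each subformula beginning with an epistemic or temporal operator has at most one free variable.

### 2.2 Quantified Interpreted Systems

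A *global state* consists of a local state for each agent and one for the environment. A *run* is a map from $\mathbb N$ to global states. A *quantified interpreted system* (QIS) $\mathcal P$ consists of a non-empty set of runs, a non-empty domain $\mathcal D$, a value in $\mathcal D$ for each constant, and an interpretation of the predicate letters at each global state.

A *point* is a pair $w=(r,n)$ of a run and a time, and $w+t$ denotes $(r,n+t)$. We write $w\sim_iw'$ if agent $i$ has the same local state at both points. We write $w\models\phi[\vec a]$ for satisfaction under the values $\vec a$. Connectives and quantifiers are classical. For a fixed assignment:

- $\bigcirc\phi$ holds at $w$ iff $\phi$ holds at $w+1$;
- $\phi\,\mathcal U\psi$ holds at $w$ iff, for some $t\ge0$, $\psi$ holds at $w+t$ and $\phi$ holds at $w+s$ for all $s<t$;
- $K_i\phi$ holds at $w$ iff $\phi$ holds at all $w'\sim_iw$;
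- $C\phi$ holds at $w$ iff $E^k\phi$ holds at $w$ for all $k\geq 0$.

A formula is *true in* $\mathcal P$ if it holds at all points under all assignments. It is *valid on* a class if it is true in each member.

**Definition 1.** A QIS may satisfy the following conditions, each required for all agents.

- *Synchronicity* ($sync$): $(r,n)\sim_i(r',n')$ implies $n=n'$.
- *Perfect recall* ($pr$): if $(r,n)\sim_i(r',n')$ and $n>0$, then either $(r,n-1)\sim_i(r',n')$, or there is $k<n'$ with $(r,n-1)\sim_i(r',k)$ and $(r,n)\sim_i(r',k')$ for all $k<k'\le n'$.
- *No learning* ($nl$): if $w\sim_iw'$, then either $w+1\sim_iw'$, or there is $t>0$ with $w+1\sim_iw'+t$ and $w\sim_iw'+s$ for all $s<t$.
- *Unique initial state* ($uis$): all runs start in the same global state.

The class of QIS satisfying a set $X$ of these conditions is denoted by $\mathcal{QIS}^X_m$.

Recording the current point in the environment's state affects neither truth nor $pr$, $nl$ and $sync$. We do this tacitly in constructions, so that predicates can be interpreted point by point. The *reduction* of a sequence is obtained by deleting consecutive repetitions. The following facts are immediate from Definition 1.

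**Remark 1.**

(a) Attach an $i$-label to every point. If the local state of each agent $i$ at $(r,n)$ is the reduced sequence of the $i$-labels of $(r,0),\dots,(r,n)$, the system has perfect recall. With unreduced sequences it has perfect recall and is synchronous.

(b) Prefix every run with one new global state, made of new local states. This gives $uis$, preserves $pr$ and $sync$, and changes no truth value at the old points.

By (b), adding $uis$ to a set $X\subseteq\{pr,sync\}$ does not change the validities. All our results about such $X$ therefore hold with $uis$ as well.

### 2.3 Entailment and Bases

An *instance* of $\phi$ is obtained by substituting formulas for predicate letters, and terms for constants and free variables, avoiding capture. The substituted formulas are arbitrary and may have additional free variables, called *parameters*.

Once the parameters and substituted terms have values, evaluating an instance in $\mathcal P$ amounts to evaluating $\phi$ in a *reinterpretation* of $\mathcal P$, where each symbol denotes what was substituted for it. Hence, for $X\subseteq\{pr,nl,sync\}$, validity on $\mathcal{QIS}^X_m$ is preserved by taking instances.

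**Definition 2.** A set $\Phi$ of formulas *entails* $\phi$ if $\phi$ is true in every QIS in which all instances of members of $\Phi$ are true. It is a *basis* for a class $\mathcal C$ *on* a fragment if these instances are valid on $\mathcal C$, and $\Phi$ entails every formula of the fragment that is valid on $\mathcal C$.

Entailment includes everything derivable from the instances of $\Phi$ and the validities of $\mathcal{QIS}_m$ by rules that preserve truth in a QIS. These include modus ponens, generalisation, necessitation, and the induction rules for $\mathcal U$ and $C$. They also include $\omega$-rules, such as inferring $\psi\to G\phi$ from all the formulas $\psi\to\bigcirc^n\phi$.

## 3. Axiomatisations

The following axioms are from Halpern et al. (2004), numbered as by Belardinelli and Lomuscio (2012). Each is taken for all agents.

| | |
|---|---|
| KT1 | $K_ip\wedge\bigcirc(K_iq\wedge\neg K_is)\to\bar K_i\big((K_ip)\,\mathcal U((K_iq)\,\mathcal U\neg s)\big)$ |
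| KT2 | $K_i\bigcirc p\to\bigcirc K_ip$ |
| KT3 | $(K_ip)\,\mathcal UK_iq\to K_i((K_ip)\,\mathcal UK_iq)$ |
| KT4 | $\bigcirc K_ip\to K_i\bigcirc p$ |
| KT5 | $K_ip\leftrightarrow K_jp$ |

Table 2 pairs axioms with classes as Halpern et al. do. They prove soundness for arbitrary valuations on points, which covers all first-order instances.

| Axioms | Classes |
|---|---|
| none | $\mathcal{QIS}_m$, $\mathcal{QIS}^{sync}_m$, $\mathcal{QIS}^{uis}_m$, $\mathcal{QIS}^{sync,uis}_m$ |
| KT3 | $\mathcal{QIS}^{nl}_m$ |
| KT4 | $\mathcal{QIS}^{nl,sync}_m$ |
| KT1, KT3 | $\mathcal{QIS}^{nl,pr}_m$ |
| KT2, KT4 | $\mathcal{QIS}^{nl,pr,sync}_m$ |
| KT2, KT4, KT5 | $\mathcal{QIS}^{nl,sync,uis}_m$, $\mathcal{QIS}^{nl,pr,sync,uis}_m$ |

Table 2: Classes for which the propositional axioms suffice.

**Theorem 1.** *In each row of Table 2, the axioms form a basis for the classes on the whole of $\mathcal{LC}_m$.*

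Perfect recall requires new axioms. Fix an agent $i$ and a finite set $\Sigma$ of formulas of the form $K_i\psi$. The *view* at a point is the family of the extensions of the members of $\Sigma$ there. It is determined by the local state of $i$. The sentence
$$\delta=\bigvee_{\kappa[\vec x]\in\Sigma}\exists\vec x\,\neg(\kappa\leftrightarrow\bigcirc\kappa)$$
says that the view is about to change. Divide $w,w+1,\dots$ into maximal intervals of constant view, called *stages* $0,1,\dots$ from $w$. Put
$$\langle0\rangle\theta=(\neg\delta)\,\mathcal U\theta,\qquad\langle l+1\rangle\theta=(\neg\delta)\,\mathcal U(\delta\wedge\bigcirc\langle l\rangle\theta).$$
Thus $\langle l\rangle\theta$ says that stage $l$ exists and that $\theta$ holds somewhere in it.

**Definition 3.** An *$l$-history formula* is built by connectives and quantifiers from $\top$ and the formulas $\langle j\rangle\kappa[\vec x/\vec t\,]$, where $j\le l$ and $\kappa\in\Sigma$. The set RA consists of all formulas
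$$\chi\wedge\langle l\rangle\bar K_i\theta\to\bar K_i(\chi\wedge\langle l\rangle\theta), \tag{2}$$
where $i,\Sigma,l,\theta$ are arbitrary and $\chi$ is an $l$-history formula. The set RS is defined in the same way with $\bigcirc^j$ in place of each $\langle j\rangle$. For RS, stages are single points.

**Lemma 1** (Soundness). *RA is valid on $\mathcal{QIS}^{pr}_m$, and RS is valid on $\mathcal{QIS}^{pr,sync}_m$.*

**Proof.** Let $\chi$ hold at $w$, let $w+t$ lie in stage $l$, and let $\theta$ hold at $u\sim_iw+t$. By perfect recall and induction on $t$, we can write $u=w'+t'$ so that $i$ has the same reduced sequence of local states along $w,\dots,w+t$ and along $w',\dots,w'+t'$. In a synchronous system the unreduced sequences agree.

So $w'\sim_iw$, the point $u$ lies in stage $l$ from $w'$, and the views in stages $0,\dots,l$ are the same from $w$ and from $w'$. Hence $\chi\wedge\langle l\rangle\theta$ holds at $w'$. □

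**Theorem 2** (Relative completeness).

*(a) On the formulas of width 0, KT1 is a basis for $\mathcal{QIS}^{pr}_m$ and KT2 is a basis for $\mathcal{QIS}^{pr,sync}_m$.*

*(b) On the formulas of width at most 1, the members of RA (resp. RS) of width at most 1 form a basis for $\mathcal{QIS}^{pr}_m$ (resp. $\mathcal{QIS}^{pr,sync}_m$). On the monodic fragment, the monodic members suffice.*

A *next-time formula* is one without $\mathcal U$ and $C$. Let $\mathrm{QRS}_m$ be the calculus on next-time formulas consisting of:

- classical first-order logic;
- S5 for each $K_i$;
- the normal modal postulates for $\bigcirc$, with $\bigcirc\neg\phi\leftrightarrow\neg\bigcirc\phi$;
- the Barcan formulas for $\bigcirc$ and each $K_i$;
- the next-time members of RS.

**Theorem 3** (Completeness). *A next-time formula, of any width, is valid on $\mathcal{QIS}^{pr,sync}_m$ iff it is provable in $\mathrm{QRS}_m$.*

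We turn to the negative results. Write $K$ for $K_1$, and for $N\ge1$ put
$$\begin{aligned}
Clk&=K(\neg q\wedge\bigcirc(Kq\wedge\bigcirc\neg q)),\\
\chi_N&=\textstyle\bigwedge_{k=1}^N\forall x(KP_k(x)\to\bigcirc KP_k(x)),\\
\rho_N&=Clk\wedge\chi_N\wedge K(\chi_N\to\bigcirc p)\to\bigcirc Kp.
\end{aligned}$$
Each $\rho_N$ is a monodic next-time sentence with a single variable.

**Theorem 4** (No finite basis). *Every $\rho_N$ is valid on $\mathcal{QIS}^{pr}_m$. Let $\Phi$ be a set of formulas of width at most 1 that are valid on $\mathcal{QIS}^{pr,sync}_m$. Suppose each member of $\Phi$ has at most $s$ epistemic subformulas with a free variable. Then $\Phi$ does not entail $\rho_{2^s}$.*

The calculi $\mathrm{QKT}^1_m$ and $\mathrm{QKT}^2_m$ of Belardinelli and Lomuscio (2012) add KT1 and KT2, respectively, to postulates sound in every QIS. Their Theorems 5 and 6 assert completeness. The case $s=0$ of Theorem 4 refutes both.

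**Corollary 1.** *$\mathrm{QKT}^1_m$ is incomplete for $\mathcal{QIS}^{pr}_m$ and $\mathrm{QKT}^2_m$ is incomplete for $\mathcal{QIS}^{pr,sync}_m$. Neither proves $\rho_1$, even with non-monodic instances and $\omega$-rules.*

Since (1) implies $\rho_1$ up to renaming, it is not provable either. We can now state the main result.

**Theorem 5** (No $\Sigma^1_1$ basis). *Let $\Phi\subseteq\mathcal{LC}_m$ be a $\Sigma^1_1$ set of formulas valid on $\mathcal{QIS}^{pr,sync}_m$. Then some sentence valid on $\mathcal{QIS}^{pr}_m$ is not entailed by $\Phi$. This sentence mentions one agent, does not contain $C$, and has at most two free variables in each epistemic or temporal subformula.*

Theorems 4 and 5 assume soundness only on the smaller class and produce a validity of the larger one. They therefore apply with or without synchronicity.

The bound in Theorem 5 is exact. By the Löwenheim–Skolem theorem, validity on either class can be tested on countable systems, so the validities themselves form a $\Pi^1_1$ basis.

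## 4. The Completeness Proofs

Each proof starts from a QIS $\mathcal P$ in which the relevant axioms are true and a formula $\phi$ fails. It then builds a QIS $\mathcal P'$ of the required class in which $\phi$ still fails.

Let $\Sigma_i$ consist of the subformulas $K_i\psi$ of $\phi$, together with $K_iC\psi$ for each subformula $C\psi$. Let $\Theta$ consist of all formulas $\neg E^k\psi$ such that $k\ge0$ and $C\psi$ or some $K_i\psi$ is a subformula of $\phi$.

**Lemma 2** (Transfer). *Let $\mathcal P$ and $\mathcal P'$ have the same domain and the same values of constants. Let $W$ be a set of points of $\mathcal P'$ closed under successor and under every $\sim_i$. Assign to each $v\in W$ a point $v^\circ$ of $\mathcal P$ and a permutation $f_v$ of $\mathcal D$ fixing the constants of $\phi$. Suppose that:*

*(a) $(v+1)^\circ=v^\circ+1$, $f_{v+1}=f_v$, and each predicate holds of $\vec a$ at $v$ iff it holds of $f_v\vec a$ at $v^\circ$;*

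*(b) if $v\sim_iu$ and $\kappa\in\Sigma_i$, then $v^\circ\models\kappa[f_v\vec a]$ iff $u^\circ\models\kappa[f_u\vec a]$;*

*(c) if $\theta\in\Theta$ and $v^\circ\models\bar K_i\theta[f_v\vec a]$, then $u^\circ\models\theta[f_u\vec a]$ for some $u\sim_iv$.*

*Then $v\models\psi[\vec a]$ iff $v^\circ\models\psi[f_v\vec a]$, for all $v\in W$ and all subformulas $\psi$ of $\phi$.*

**Proof.** We argue by induction on $\psi$, suppressing assignments. Condition (a) handles atoms, connectives, quantifiers and temporal operators.

If $K_i\psi$ holds at $v^\circ$, then by (b) it holds at $u^\circ$ for every $u\sim_iv$, and hence so does $\psi$. If it fails at $v^\circ$, then (c) gives $u\sim_iv$ with $\psi$ false at $u^\circ$.

If $C\psi$ holds at $v^\circ$, then so does each $K_iC\psi$. By (b) and induction along paths, $C\psi$ holds at $u^\circ$ for every $u$ reachable from $v$, and hence so does $\psi$. If $C\psi$ fails at $v^\circ$, then some $\neg E^k\psi$ holds there. Applying (c) $k$ times gives a reachable $u$ with $\psi$ false at $u^\circ$. In each case the induction hypothesis finishes the argument. □

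### 4.1 The Classes in Table 2

Assume that all instances of the axioms in the relevant row are true in $\mathcal P$. We identify a formula under an assignment with the set of points where it holds, and call such sets *definable*. After renaming variables apart, definable sets can be combined by Boolean and modal operations and substituted into the axioms.

An *$i$-fact* is a set $K_iA$ with $A$ definable. The $i$-facts form a Boolean algebra, and each satisfies $K_iB=B$. Write $w\approx_iw'$ if $w$ and $w'$ belong to the same $i$-facts, and let $[w]_i$ be the class of $w$. Then $\approx_i$ contains $\sim_i$, and any class can be separated from finitely many others by an $i$-fact.

**Lemma 3.**

*(i) Under KT4, $w\approx_iw'$ implies $w+1\approx_iw'+1$.*

*(ii) Under KT3, $\approx_i$ satisfies the no learning condition.*

**Proof.** (i) Let the $i$-fact $B$ contain $w+1$. Then $w\in\bigcirc K_iB\subseteq K_i\bigcirc B$. So $w'\in K_i\bigcirc B$, and $w'+1\in B$.

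(ii) Suppose $w\approx_iw'$ and $w+1\not\approx_iw$. Choose an $i$-fact $B$ containing $w+1$ but not $w$. For any $i$-facts $A'\ni w$ and $B'\ni w+1$, the set $(A'\setminus B)\,\mathcal U(B'\cap B)$ contains $w$. By KT3 it contains $w'$.

From $w'$, this until must be fulfilled at the least $t$ with $w'+t\in B$. That $t$ is positive and independent of $A'$ and $B'$. Hence $w'+t\approx_iw+1$, and $w'+s\approx_iw$ for all $s<t$. □

The *$i$-future* of $w$ is the reduction of $[w]_i,[w+1]_i,\dots$. By iterating (ii), under KT3 any two $\approx_i$-related points have the same $i$-future.

**Proof of Theorem 1.** We apply Lemma 2 with every $f_v$ the identity and $v$ a copy of $v^\circ$. In each construction $v\sim_iu$ implies $v^\circ\approx_iu^\circ$, which gives (b).

*No axioms, or KT4.* For each $k\ge0$ and each point $w$, take a run with $k$ dummy points followed by copies of $w,w+1,\dots$. Let $W$ be the set of copies. Dummy points get local states used nowhere else. A copy of $u$ at time $n$ gets the local state $(n,[u]_i)$.

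Every point is copied at every time, so (c) holds. The system is synchronous, and Remark 1(b) completes the first row. Under KT4 it has no learning by Lemma 3(i).

*KT3.* Keep the runs of $\mathcal P$ and use $[w]_i$ as the local state at $w$. Condition (c) is immediate, and Lemma 3(ii) gives no learning.

*KT1 and KT3.* For each $w$, take a run copying $w,w+1,\dots$. Its local state at time $t$ is the reduction $h_i(w,t)$ of $[w]_i,\dots,[w+t]_i$. Remark 1(a) gives perfect recall, and Lemma 3(ii) gives no learning.

For (c) we prove the following by induction on $t$. If $A$ is definable and $w+t\in\bar K_iA$, then there are $w',t'$ with $w'+t'\in A$ and $h_i(w',t')=h_i(w,t)$.

The case $t=0$ is clear. If $w+t-1\approx_iw+t$, the induction hypothesis applies directly. Otherwise choose an $i$-fact $B$ that contains $w+t$, omits $w+t-1$, and omits the second class in the $i$-future of $w+t$, if there is one. By KT1,
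$$w+t-1\in\bar K_i\big((\neg B)\,\mathcal U(B\,\mathcal U(A\cap B))\big).$$
By induction, this until holds at some $w'+t''$ with $h_i(w',t'')=h_i(w,t-1)$. So $A$ holds at a point $w'+t'$ in the first maximal interval of $B$-points after $w'+t''$. The points $w'+t''$ and $w+t-1$ have the same $i$-future. By the choice of $B$, that interval is exactly the next block of the run, and its class is $[w+t]_i$. Hence $h_i(w',t')=h_i(w,t)$.

*KT2 and KT4.* Use the same runs, now with local state $(t,[w]_i)$ at time $t$. This system satisfies $nl$, $pr$ and $sync$. Lemma 3(i) gives (b). Iterating the dual of KT2 gives $\bigcirc^t\bar K_iA\subseteq\bar K_i\bigcirc^tA$, and hence (c).

*KT2, KT4 and KT5.* All the $\approx_i$ now coincide. Let $\phi$ fail at $w_0$, and keep only those runs of the last construction with $w\approx_1w_0$. Local states then depend only on the time. So prefixing a new initial state gives all four conditions. □

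### 4.2 The Classes $\mathcal{QIS}^{pr}_m$ and $\mathcal{QIS}^{pr,sync}_m$

We treat the two classes together, taking views with respect to $\Sigma_i$. Let $H_i(w,t)$ be the sequence of views at $w,\dots,w+t$. It is reduced in the asynchronous case and unreduced in the synchronous case. Permutations of $\mathcal D$ act on views, and so on these sequences.

**Definition 4.** $\mathcal P$ has the *matching property* if, whenever $\theta\in\Theta$ and $w+t\models\bar K_i\theta[\vec a]$, there are $w',t'$ and a permutation $\pi$ fixing $\vec a$ and the constants of $\phi$ such that
$$\pi H_i(w,t)=H_i(w',t')\quad\text{and}\quad w'+t'\models\theta[\vec a].$$

**Lemma 4.** *If $\mathcal P$ has the matching property and $\phi$ fails in $\mathcal P$, then $\phi$ fails in a member of $\mathcal{QIS}^{pr}_m$ (resp. $\mathcal{QIS}^{pr,sync}_m$).*

**Proof.** Take a run $(w,f)$ for each point $w$ and each permutation $f$ fixing the constants of $\phi$. For its point $v$ at time $t$, put $v^\circ=w+t$ and $f_v=f$, and interpret the predicates so that Lemma 2(a) holds. Give agent $i$ the local state $f^{-1}H_i(w,t)$. By Remark 1(a) the system is in the required class.

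Equal local states have equal last views, which gives (b). For (c), apply the matching property to $f\vec a$ and take the point at time $t'$ of the run $(w',\pi f)$. Lemma 2 now applies. □

We can *inflate* $\mathcal P$ by replacing $\mathcal D$ with $\mathcal D\times\lambda$, for an infinite cardinal $\lambda\ge|\mathcal D|$. Predicates are evaluated on first coordinates, and constants get second coordinate $0$. As there is no equality, the same formulas remain true. This device and the formula $\chi$ below are adapted from quasimodel constructions (Hodkinson et al., 2000; Wolter & Zakharyaschev, 2002).

**Proof of Theorem 2.** Soundness is Lemma 1. For (b), let $\phi$ have width at most 1 and inflate $\mathcal P$. By Lemma 4 it suffices to verify the matching property. After renaming, the members of $\Sigma_i$ and $\Theta$ have at most $x$ free.

Suppose $w+t\models\bar K_i\theta[a]$, with $w+t$ in stage $l$ from $w$. A *trace* is a conjunction that chooses $\langle j\rangle\kappa$ or its negation for each $j\le l$ and $\kappa\in\Sigma_i$. Let $\tau_d$ be the trace satisfied at $w$ by an individual or constant $d$. Let $T$ be the finite set of traces realised at $w$. Put
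$$\chi(x)=\bigwedge_{\tau\in T}\exists x\,\tau\ \wedge\ \forall x\bigvee_{\tau\in T}\tau\ \wedge\bigwedge_{c\text{ in }\phi}\tau_c[x/c]\ \wedge\ \tau_a ,$$
where $a$ is arbitrary if $\theta$ is a sentence. The corresponding axiom (2) has width at most 1, and it is monodic if $\phi$ is. It gives a point $w'$ satisfying $\chi[a]$, and a point $w'+t'$ in stage $l$ from $w'$ satisfying $\theta[a]$.

The same traces are realised at $w$ and $w'$, each by exactly $\lambda$ individuals. Moreover, $a$ and the constants of $\phi$ keep their traces. So some permutation $\pi$ fixes these finitely many individuals and maps each trace class at $w$ onto the corresponding class at $w'$. This says that $\pi H_i(w,t)=H_i(w',t')$, and proves (b).

For (a), let $\phi$ have width 0. The quantifiers displayed in $\chi$ are then vacuous. Once they are deleted, the axioms just used are instances of propositional, $C$-free members of RA (resp. RS). Halpern et al. (2004, Theorems 3.4 and 3.5) prove that every propositional $C$-free validity of the class is derivable from KT1 (resp. KT2) over S5 and linear temporal logic. So these axioms are true in $\mathcal P$, and the same argument applies. □

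### 4.3 The Next-Time Fragment

**Proof of Theorem 3.** Soundness follows from Lemma 1. Let $\phi$ be unprovable. The canonical construction for normal systems with the Barcan formula (Hughes & Cresswell, 1996, Chapter 14) gives a constant-domain model in which all theorems are true and $\phi$ fails. By the axioms, each $\sim_i$ is an equivalence relation and the relation for $\bigcirc$ is a function. Any such model gives a QIS with one run $w,w+1,\dots$ for each world $w$, and with $\sim_i$-classes as local states.

Inflate the model. Every individual now has infinitely many *twins*, that is, individuals interchangeable with it in every argument place of every predicate of $\phi$, at every world. Twins satisfy the same formulas in the vocabulary of $\phi$.

Regard the model as a two-sorted first-order structure in this finite vocabulary, together with successor and the $\sim_i$. The truth of a next-time formula is a first-order condition, and the existence of infinitely many twins is a set of such conditions. So we may pass to an elementarily equivalent countable *recursively saturated* structure (Barwise & Schlipf, 1976). In it, every finitely satisfiable recursive set of first-order conditions with finitely many parameters is satisfied. We verify the matching property, following the saturation proof of Robinson's joint consistency theorem.

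Let $w+t\models\bar K_i\theta[\vec a]$, and extend $\vec a$ to include the values of the constants of $\phi$. Consider these conditions on $w'$:

- $w'+t\models\theta[\vec a]$;
- $w'\models\chi[\vec a]$ iff $w\models\chi[\vec a]$, for each $t$-history formula $\chi$ over $\Sigma_i$ in our vocabulary.

They form a recursive set, which is finitely satisfiable by RS. Choose $w'$ satisfying it.

Say that $\vec c$ *corresponds* to $\vec c\,'$ if the two tuples have the same equalities between entries, and $\vec c$ satisfies at $w$ the same history formulas as $\vec c\,'$ does at $w'$. Then $\vec a$ corresponds to itself.

Suppose $\vec c$ corresponds to $\vec c\,'$ and $d$ is outside $\vec c$. History formulas are closed under $\neg$, $\wedge$ and $\exists$. So recursive saturation gives $d'$ such that $\vec cd$ at $w$ and $\vec c\,'d'$ at $w'$ satisfy the same history formulas. Replacing $d'$ by a twin, we may take it outside $\vec c\,'$. The same argument works in the other direction.

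Back-and-forth now gives a permutation $\pi$ fixing $\vec a$ with $\pi H_i(w,t)=H_i(w',t)$. By Lemma 4, $\phi$ is not valid. □

## 5. The Incompleteness Proofs

Both proofs use an agent who observes one structure at time 0, observes another at time 1, and then no longer remembers the first. In the systems built below all agents have the same local state, so every $K_i$ and $C$ coincide with $K$. The domain is $\mathbb N$, every constant denotes $0$, and predicates are empty unless stated otherwise.

The sentence $Clk$ lets us dispense with synchronicity.

**Lemma 5.** *In a system with perfect recall, let $w\models Clk$ and $u\sim_1w+1$. Then $u=w'+1$ for some $w'\sim_1w$.*

**Proof.** Let $u=(r',n')$. Since $q$ holds at $u$ and $K\neg q$ holds at $w$, we have $u\not\sim_1w$. So perfect recall gives $k<n'$ with $(r',k)\sim_1w$ and $(r',k')\sim_1w+1$ for all $k<k'\le n'$. Thus $q$ holds at all these $(r',k')$. By $Clk$ it fails at $(r',k+2)$. Hence $n'=k+1$. □

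### 5.1 Formulas of Width One

**Proof of Theorem 4.** Suppose the antecedent of $\rho_N$ holds at $w$ in a system with perfect recall, and let $u\sim_1w+1$. Take $w'$ from Lemma 5. The truth of $\chi_N$ depends only on the current and next local states, so $\chi_N$ holds at $w'$. Hence $p$ holds at $u$. This proves validity.

Now let $N=2^s$. A *colouring* is a map $g:\mathbb N\to\{0,\dots,N\}$ that takes every value infinitely often. A pair $(g_0,g_1)$ of colourings is *steady* if $g_1(a)=g_0(a)$ whenever $g_0(a)\ne0$.

The runs of $\mathcal P$ are the triples $(g_0,g_1,b)$ with $b\in\{0,1\}$, subject to $b=1$ if $(g_0,g_1)$ is steady.

- At time $j\le1$, the local state is $(j,g_j)$, and $P_k$ denotes $g_j^{-1}(k)$ for $1\le k\le N$.
- At time 1, $q$ holds, and $p$ holds iff $b=1$.
- At time $t\ge2$, the local state is $t$.

At time 0, $Clk$ holds on all runs and $\chi_N$ holds exactly on the steady ones. So the antecedent of $\rho_N$ holds at time 0 of $(g,g,1)$. The consequent fails there, because $(g',g,0)$ is a run for $g'=g+1\bmod(N+1)$.

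It remains to show that each instance of each $\phi\in\Phi$ is true in $\mathcal P$. Fix values for its parameters and substituted terms. Let $A$ be the finite set of these values together with $0$, and let $\mathcal P^*$ be the resulting reinterpretation. We show that $\phi$ is true in $\mathcal P^*$. Two observations about $\mathcal P^*$ are needed.

(i) Satisfaction at time 1 depends on the run only through $(g_1,b)$. At later times it does not depend on the run. This holds in $\mathcal P$ by induction on formulas, and it passes to reinterpretations.

(ii) Let $\kappa$ be an epistemic subformula of $\phi$. For $a\notin A$, the value of $\kappa[a]$ at time 0 depends only on $g_0{\restriction}A$ and $g_0(a)$. If $a\in A$ or $\kappa$ is a sentence, it depends only on $g_0{\restriction}A$.

To see (ii), note that the value depends on the run only through $g_0$, and that permutations fixing $A$ pointwise induce automorphisms of $\mathcal P^*$. Two colourings that agree on $A$ differ by such a permutation. It can be chosen to match any two individuals outside $A$ that receive the same colour.

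Let $V(g_0)$ be the family of the extensions at time 0 of the epistemic subformulas of $\phi$.

*Claim. For all $g_0,g_1$ there is $g_0'$ such that $V(g'_0)=V(g_0)$ and $(g'_0,g_1)$ is not steady.*

We may assume that $(g_0,g_1)$ is steady. By (ii), with $g_0{\restriction}A$ fixed, each colour determines the values outside $A$ of the at most $s$ epistemic subformulas with a free variable. There are $2^s+1$ colours, so two colours $k\ne k'$ determine the same values. We may assume $k'\ne0$.

By steadiness, infinitely many $a$ satisfy $g_0(a)=g_1(a)=k$. (For $k=0$, any $a$ with $g_1(a)=0$ does.) Choose such an $a$ outside $A$, and change its $g_0$-colour to $k'$. By (ii) this preserves $V$, and the new pair is not steady. The claim follows.

Obtain $\mathcal P'$ from $\mathcal P^*$ by changing the local state to $(0,V(g_0))$ at time 0 and to $(t,V(g_0),g_1)$ at times $t\ge1$. This system is synchronous and has perfect recall. We apply Lemma 2 to $\mathcal P^*$ and $\mathcal P'$, with $v^\circ=v$ and every $f_v$ the identity.

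Condition (b) holds at time 0 by the definition of $V$. It holds later because there the new relation refines the old one. Condition (c) holds at time 0 because there the new relation contains the old one. At time 1, by (i) and the claim, an old witness $(g''_0,g_1,b)$ can be replaced by $(g'_0,g_1,b)$. At later times, by (i), the point itself is a witness.

Since $\phi$ is valid, it is true in $\mathcal P'$. Hence it is true in $\mathcal P^*$. □

### 5.2 Formulas of Width Two

The agent now observes two equivalence relations in succession. Each is uninformative up to isomorphism, but together they encode one of two linear orders. An agent with perfect recall can tell which order is encoded, unless the two are isomorphic. We show that a basis would provide a $\Sigma^1_1$ certificate of non-isomorphism.

We use the following result (Goncharov & Knight, 2002; see Calvert & Knight, 2006, Theorem 3.1 and the paragraph after it). There is a computable linear order $\mathsf H$, the Harrison order, which is not a well-order and has this property. For every $\Sigma^1_1$ set $Y\subseteq\mathbb N$ there is a uniformly computable sequence of linear orders $\mathsf A_e$ such that $\mathsf A_e\cong\mathsf H$ if $e\in Y$, and $\mathsf A_e$ is a well-order otherwise.

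Fix a $\Sigma^1_1$ set $Y$ whose complement is not $\Sigma^1_1$. Given $e$, let $\le_0$ and $\le_1$ be copies on $\mathbb N$ of $\omega+\mathsf H$ and $\omega+\mathsf A_e$, computable uniformly in $e$. Then
$$(\mathbb N,\le_0)\cong(\mathbb N,\le_1)\quad\text{iff}\quad e\in Y. \tag{3}$$
Put $M_b=\{(u,v):u\le_bv\}$. For a map $f$, let $\ker f$ be the relation $f(x)=f(y)$.

#### 5.2.1 The Sentences

Abbreviate $\neg(x\prec y)\wedge\neg(y\prec x)$ by $x\equiv y$. Let $Ar$ be a first-order sentence in $\prec$, $Add$ and $Mul$ stating that:

- $\equiv$ is a congruence;
- modulo $\equiv$, the relation $\prec$ is a strict linear order with a least element, in which every element has an immediate successor;
- modulo $\equiv$, $Add$ and $Mul$ are graphs of total functions obeying the recursion equations for addition and multiplication.

As in the classical incompleteness proofs for first-order temporal logic, time can exclude non-standard elements. Let $Std$ be
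$$Ar\wedge G\forall xy(x\prec y\leftrightarrow\bigcirc(x\prec y))\wedge\forall x\neg Z(x)\wedge G\forall x\big(\bigcirc Z(x)\leftrightarrow\forall y(y\prec x\to Z(y))\big)\wedge\forall xFZ(x).$$
If $Std$ holds at $w$, then at $w+t$ the predicate $Z$ holds of exactly the first $t$ classes of $\equiv$. By the last conjunct the order has type $\omega$. So modulo $\equiv$ the structure at $w$ is standard arithmetic.

Let $\lambda_b(u,v)$ define $M_b$ in arithmetic, with $\equiv$ in place of equality. Let $\alpha_b$ be the conjunction of $Std$ and
$$\forall x\exists uv\,J(x,u,v),\qquad\forall uv\big(\lambda_b(u,v)\leftrightarrow\exists xJ(x,u,v)\big),$$
$$\forall xuvx'u'v'\Big(J(x,u,v)\wedge J(x',u',v')\to\big(KS(x,x')\leftrightarrow u\equiv u'\big)\wedge\big(\bigcirc KS(x,x')\leftrightarrow v\equiv v'\big)\Big).$$
Finally, put
$$\phi_e=Clk\wedge\alpha_1\wedge K(\bigcirc\neg p\to\alpha_0)\to\bigcirc Kp .$$
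This sentence has the syntactic form required in Theorem 5.

**Lemma 6.** *If $e\notin Y$, then $\phi_e$ is valid on $\mathcal{QIS}^{pr}_m$.*

**Proof.** Suppose $\alpha_b$ holds at a point. Applying its last conjunct to two equal triples shows that $KS$ and $\bigcirc KS$ are reflexive. Applying it with $x=x'$ then shows that $x$ determines $u$ and $v$ modulo $\equiv$. So $J$ defines a surjection $g=(g_0,g_1):\mathcal D\to M_b$. The relations $\ker g_0$ and $\ker g_1$ are the extensions of $KS$ and $\bigcirc KS$.

Now suppose $\phi_e$ fails at $w$. By Lemma 5 there is $w'\sim_1w$ such that $w'+1\sim_1w+1$ and $p$ fails at $w'+1$. Then $\alpha_1$ holds at $w$ and $\alpha_0$ holds at $w'$. Both $KS$ and $\bigcirc KS$ have the same extensions at $w$ as at $w'$. We obtain surjections $g:\mathcal D\to M_1$ and $g':\mathcal D\to M_0$ with $\ker g_j=\ker g'_j$ for $j=0,1$.

Each coordinate map is onto $\mathbb N$, since the orders are reflexive. So $g'_j=\pi_jg_j$ for permutations $\pi_0,\pi_1$ of $\mathbb N$, and
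$$u\le_1v\quad\text{iff}\quad\pi_0u\le_0\pi_1v.$$
In any linear order, $u\le u'$ iff every $v\ge u'$ satisfies $v\ge u$. Hence $\pi_0$ is an order isomorphism, contradicting (3). □

#### 5.2.2 The Systems

A *$b$-presentation* is a map $g=(g_0,g_1):\mathbb N\to M_b$ that takes every value infinitely often. Computable $b$-presentations exist, because $M_b$ is computable.

Call an equivalence relation on $\mathbb N$ *full* if it has infinitely many classes, all infinite. Both kernels of a presentation are full. Back-and-forth gives the following fact.

> (H) A finite partial isomorphism between two full equivalence relations extends to an isomorphism. The isomorphism can be chosen computable if both relations are computable.

Consider a triple $(b,g,h)$, where $g$ is a $b$-presentation and $h$ is a permutation of $\mathbb N$. It determines a sequence of first-order structures on $\mathbb N$.

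- At every time $t$: $x\prec y$ iff $h(x)<h(y)$, and $Z(x)$ iff $h(x)<t$.
- At time 0: $Add$ and $Mul$ are the standard relations pulled back along $h$; $J(x,u,v)$ iff $g(x)=(h(u),h(v))$; and $S=\ker g_0$.
- At time 1: $S=\ker g_1$; $q$ holds; and $p$ holds iff $b=1$.

We define two systems whose runs are such triples.

| | Runs | Local state at time 0 | At time 1 | At time $t\ge2$ |
|---|---|---|---|---|
| $\mathcal P_e$ | $g$ and $h$ computable | $(0,\ker g_0)$ | $(1,\ker g_1)$ | $t$ |
| $\mathcal P'_e$ | $gh^{-1}$ computable | $(0,\ker g_0)$ | $(1,\ker g_0,\ker g_1)$ | $(t,\ker g_0,\ker g_1)$ |

Both are synchronous, and $\mathcal P'_e$ has perfect recall.

**Lemma 7.** *For every $e$, the sentence $\phi_e$ is not true in $\mathcal P_e$.*

**Proof.** At times 0 and 1, $KS$ and $S$ have the same extension. So $Clk\wedge\alpha_b$ holds at time 0 of every run $(b,g,h)$. The antecedent of $\phi_e$ therefore holds at time 0 of any run $(1,g,h)$.

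Take a computable $0$-presentation $k$. By (H), there is a computable isomorphism $h'$ from $\ker g_1$ to $\ker k_1$. At time 1 the run $(0,kh',h')$ is indistinguishable from $(1,g,h)$, and it falsifies $p$. □

**Lemma 8.** *If $e\in Y$, then every formula valid on $\mathcal{QIS}^{pr,sync}_m$ is true in $\mathcal P_e$.*

**Proof.** Let $w$ be the point at time $t$ of a run $(b,g,h)$ in either system, and put $k=gh^{-1}$. The *code* of $w$ and a tuple $\vec a$ is
$$(0,b,k,h\vec a),\qquad(1,b,\ker k_1,h\vec a),\qquad\text{or}\qquad(t,h\vec a),$$
according as $t=0$, $t=1$ or $t\ge2$. Every code is *admissible*, meaning that it has one of these forms:

- $(0,b,k,\vec u)$, with $k$ a computable $b$-presentation;
- $(1,b,R,\vec u)$, with $R$ a computable full equivalence relation;
- $(t,\vec u)$, with $t\ge2$.

The *pattern* of an admissible code records the time, the length of $\vec u$, and which entries of $\vec u$ are equal. At times 0 and 1 it also records which entries are related by $\ker k_0$ and by $R$, respectively.

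*Claim. In either system, the codes of the pairs $(v,\vec a)$ with $v\sim_1w$ are exactly the admissible codes with the same pattern as the code of $(w,\vec a)$.*

The local state and $\vec a$ determine the pattern, which gives one inclusion. For the other, take an admissible code with that pattern.

*Time 0.* Let the code be $(0,b',k',\vec u)$. By (H), choose an isomorphism $h'$ from $\ker g_0$ to $\ker k'_0$ with $h'\vec a=\vec u$. In $\mathcal P_e$ choose it computable. The run $(b',k'h',h')$ has the required local state and code.

*Time 1.* Let the code be $(1,b',R,\vec u)$, and fix a computable $b'$-presentation $k'$. We first find a run $(b',g',h')$ with $g'=k'h'$ that is indistinguishable from $(b,g,h)$ at time 1.

- In $\mathcal P_e$, take for $h'$ a computable isomorphism from $\ker g_1$ to $\ker k'_1$.
- In $\mathcal P'_e$, use $e\in Y$ to choose an isomorphism $\pi$ from $\le_b$ to $\le_{b'}$. Then $g'=(\pi g_0,\pi g_1)$ is a $b'$-presentation with the same two kernels as $g$. All fibres of $g'$ and $k'$ are countably infinite, so $g'=k'h'$ for some permutation $h'$.

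In both cases $h'$ is an isomorphism from $\ker g_1$ to $\ker k'_1$. By (H) there is a computable isomorphism $\sigma$ from $\ker k'_1$ to $R$ sending $h'\vec a$ to $\vec u$. The triple $(b',g',\sigma h')$ is a run of the same system, since $\sigma$ and $g'(\sigma h')^{-1}=k'\sigma^{-1}$ are computable. It has the required local state and code.

*Later times.* Compose $h$ with a finitely supported permutation sending $h\vec a$ to $\vec u$. This proves the claim.

It follows by induction that the truth of a constant-free formula at $(w,\vec a)$ depends only on the code, in the same way in both systems. The code determines the atomic formulas. For quantifiers, extending $\vec a$ by an arbitrary individual extends $h\vec a$ by an arbitrary number. For temporal operators, the code at one time determines the codes at all later times. For epistemic operators we use the claim.

Every run of $\mathcal P_e$ is also a run of $\mathcal P'_e$, with the same codes. As $\mathcal P'_e\in\mathcal{QIS}^{pr,sync}_m$, every constant-free validity is true in $\mathcal P_e$. Finally, a validity stays valid when its constants are replaced by fresh variables, so the result holds with constants too. □

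**Lemma 9.** *The set $\{(e,\psi):\psi\text{ is true in }\mathcal P_e\}$ is $\Delta^1_1$.*

**Proof.** A point of $\mathcal P_e$ is named by $b$, program indices for $g$ and $h$, and a time. Being such a name is an arithmetical condition, uniformly in $e$. So are equality of local states and the atomic relations.

Writing out the satisfaction clauses, with $C$ read as $K$, therefore translates "$\psi$ is true in $\mathcal P_e$" effectively into a sentence of first-order arithmetic. The set of true arithmetical sentences is $\Delta^1_1$ (Rogers, 1967). □

The last step follows the pattern of the classical $\Sigma^1_1$-boundedness argument.

**Proof of Theorem 5.** Let
$$U=\{e:\text{some instance of some member of }\Phi\text{ is not true in }\mathcal P_e\}.$$
Since $\Phi$ is $\Sigma^1_1$, so is $U$, by Lemma 9. Instances of members of $\Phi$ are valid on $\mathcal{QIS}^{pr,sync}_m$, so Lemma 8 gives $U\subseteq\mathbb N\setminus Y$.

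The set $\mathbb N\setminus Y$ is not $\Sigma^1_1$. Hence some $e$ lies in neither $Y$ nor $U$. For this $e$, the sentence $\phi_e$ is valid on $\mathcal{QIS}^{pr}_m$ by Lemma 6. All instances of members of $\Phi$ are true in $\mathcal P_e$, whereas $\phi_e$ is not, by Lemma 7. So $\Phi$ does not entail $\phi_e$. □

## 6. Conclusions and Further Work

Perfect recall and no learning are dual conditions on runs, but their first-order theories behave very differently. Relative to arbitrary systems, the six classes with no learning in Table 2 are captured by their propositional axioms. Perfect recall has a recursive basis at width one, and no $\Sigma^1_1$ basis at width two. The restriction to one free variable under knowledge thus marks an exact boundary, even after the difficulty of temporal reasoning has been set aside.

The asymmetry comes from the direction of the temporal operators. Past operators have been studied propositionally by French, van der Meyden and Reynolds (2005). If we add *since*, written $\mathcal S$, then the mirror image of KT3,
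$$(K_ip)\,\mathcal SK_iq\to K_i((K_ip)\,\mathcal SK_iq),$$
is valid under perfect recall. When its instances are true, the proof of Lemma 3(ii), read backwards in time, shows that $\approx_i$ has perfect recall. Replacing $\sim_i$ by $\approx_i$ changes no truth value. So this one scheme is a basis for $\mathcal{QIS}^{pr}_m$ in the extended language, although by Theorem 5 its future-time consequences have no $\Sigma^1_1$ basis in the future-time language.

We have not treated the classes $\mathcal{QIS}^{nl,uis}_m$ and $\mathcal{QIS}^{nl,pr,uis}_m$, or languages with equality. Theorem 4 also leaves open whether finitely many axioms of larger width can entail all monodic validities of perfect recall.
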